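\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newtheorem{prpstn}{\bf Proposition}
\newtheorem{rmrk}{\bf Remark}
\newenvironment{proposition}{\begin{prpstn}\rm}{\end{prpstn}}
\newenvironment{remark}{\begin{rmrk}\rm}{\end{rmrk}}

\begin{document}
\title{Multi-agent CBF-based controllers -- feasibility from dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A collision avoidance controller based on Control Barrier Functions (CBF) needs all its pairwise constraints to be compatible. Jankovic, Santillo, and Wang proved that the quadratic programs of their Centralized, CCS, and PCCA policies, with unbounded inputs, are feasible and uniquely solvable on an admissible set of positions and velocities. We prove this by one substitution: give each agent a control equal to the same large multiple of its position. The argument handles the three policies together and needs only that the agents' centers are distinct. Separately, for their model of two agents approaching an intersection, we use polar coordinates to shorten the proof that the Centralized and PCCA gridlock equilibria are unstable.
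\end{abstract}

\section{Introduction}
\noindent
Agents that share a space can avoid collisions by passing their preferred controls through a quadratic program (QP) with CBF constraints \cite{ames}. Each pair of agents contributes one linear inequality. The number of inequalities grows quadratically with the number of agents and the number of inputs only linearly, so a common solution cannot be inferred from linear independence.

Jankovic, Santillo, and Wang \cite{jsw}, extending \cite{js}, settled this question for three policies that optimize over the controls of all agents: Centralized, Complete Control Set (CCS), and Predictor-Corrector for Collision Avoidance (PCCA, from \cite{pcca}). Their Proposition 1 states that each QP is feasible and has a unique solution in an admissible set $\mathcal C^*$. The proof bounds the constraints from below using the definition of $\mathcal C^*$ and a relation between the barrier gains, builds a control by induction on the agents, and changes variables to reach CCS and PCCA. The remark that follows it points out that braking in proportion to velocity is feasible. This removes the induction and gives the shortest earlier proof known to us, but the other steps remain.

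Before that, Wang, Ames, and Egerstedt \cite[Theorem 5.1]{wae} proved feasibility for quadrotors with a quartic barrier, distinct positions, and unbounded inputs. Their argument is dual: convexity shows that no convex combination of the constraint normals vanishes, and the minimax theorem then gives a solution. More recently, Sah and Keshavan \cite{sah} obtained a dual feasibility test for compact convex input sets, noting in passing that this degeneracy does not occur under full actuation.

Here we write down a solution directly. A dilation increases all pairwise distances at once, and a strong enough one outweighs every other term in the constraints. Those terms therefore never have to be examined. The proof needs no estimate, induction, change of variables, or duality, and it also applies outside $\mathcal C^*$. The geometric observation is not ours. It is standard in rigidity theory, where Rote, Santos, and Streinu use it to show that the cone of expansive motions has full dimension \cite[Lemma 3.2(a)]{rss}. Our contribution is to notice that it suffices for the feasibility theorem of \cite{jsw}.

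Section \ref{sec:model} sets up the constraints, and Section \ref{sec:algs} states the policies and proves the theorem. Section \ref{sec:equil}, which is independent of that proof, revisits the two-agent equilibrium analysis of \cite{jsw}.\\

\noindent
{\bf Notation:} Vectors are columns and $\|\cdot\|$ is the Euclidean norm. A QP is strictly feasible if some point satisfies all its inequalities strictly.

\section{Agent Model and Barrier Constraints}\label{sec:model}
\noindent
There are $N_a$ agents with centers $p_j\in\R^2$ and dynamics
\[ \dot p_j=v_j,\qquad \dot v_j=u_j\in\R^2 . \]
For $j\ne k$, let $\xi_{jk}=p_j-p_k$, $v_{jk}=v_j-v_k$, and
\[ h_{jk}=\|\xi_{jk}\|^2-r^2, \]
where $r>0$ is the required separation. With gains $l_1=\lambda_1+\lambda_2$ and $l_0=\lambda_1\lambda_2$, where $\lambda_1,\lambda_2>0$, the barrier constraint is
\begin{equation}\label{barrier}
\ddot h_{jk}+l_1\dot h_{jk}+l_0h_{jk}=a_{jk}+b_{jk}(u_j-u_k)\ge0 .
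\end{equation}
Here $a_{jk}=2\|v_{jk}\|^2+l_1\dot h_{jk}+l_0h_{jk}$ depends only on the state, and
\[ b_{jk}=2(p_j-p_k)^T . \]
The admissible set of \cite{jsw} is
\[ \mathcal C^*=\{h_{jk}\ge0,\ \dot h_{jk}+\lambda_1h_{jk}\ge0\ \text{ for all } j\ne k\}. \]
In $\mathcal C^*$ the centers are at least $r$ apart, hence distinct.

\section{CBF-Based Policies and Their Feasibility}\label{sec:algs}
\noindent
Agent $j$ has a baseline control $u_{0j}$. Each QP below has the decision variables $u_1,\dots,u_{N_a}\in\R^2$. In the last two, they are local copies held by a host agent $i$, whose index we suppress.\\

\noindent
{\bf Centralized QP}: Minimize $\sum_j\|u_j-u_{0j}\|^2$ subject to
\[ a_{jk}+b_{jk}(u_j-u_k)\ge0,\qquad j\ne k . \]

\noindent
{\bf CCS QP} (host $i$, design parameter $\rho_i$): Minimize $\sum_j\|u_j\|^2$ subject to
\begin{align*}
a_{ik}+\rho_ib_{ik}u_{0i}+b_{ik}(u_i-u_k)&\ge0, && k\ne i,\\
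a_{jk}+b_{jk}(u_j-u_k)&\ge0, && i,j,k\text{ distinct}.
\end{align*}

\noindent
{\bf PCCA QP} (host $i$, given disturbance estimates $\hat w_j$, with $\hat w_i=0$): Minimize $\|u_i-u_{0i}\|^2+\sum_{j\ne i}\|u_j\|^2$ subject to
\[ a_{jk}+b_{jk}(u_j+\hat w_j-u_k-\hat w_k)\ge0,\qquad j\ne k . \]

The following result contains Proposition 1 of \cite{jsw}.\\

\begin{proposition}\label{main}
Suppose that the centers $p_1,\dots,p_{N_a}$ are distinct, as they are everywhere in $\mathcal C^*$. Then, for any velocities, baseline controls, $\rho_i$, and $\hat w_j$, each of the Centralized, CCS, and PCCA QPs is strictly feasible and has a unique solution.
\end{proposition}
\vspace{2mm}
\noindent
{\bf Proof}: Set $u_j=\sigma p_j$ for all $j$. In each QP, the left-hand side of the constraint for the pair $(j,k)$ becomes
\[ \text{constant}+2\sigma\|p_j-p_k\|^2 . \]
These finitely many expressions are all positive for large $\sigma$. The feasible set is thus nonempty, and it is closed and convex. The cost is the squared distance to a fixed point, so it has exactly one minimizer on this set.
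\hspace*{\fill}$\bigtriangledown$\\

\begin{remark}
For comparison, the braking control $u_j=-\lambda_1v_j$ of \cite{jsw} turns the left-hand side of (\ref{barrier}) into
\[ 2\|v_{jk}\|^2+\lambda_2(\dot h_{jk}+\lambda_1h_{jk}). \]
That route depends on the formula for $a_{jk}$, the factorization of the gains, and the velocity condition in $\mathcal C^*$. It also requires the CCS and PCCA terms to be absorbed into shifted variables. The proof above uses only the formula for $b_{jk}$. Braking does keep one advantage: for the Centralized QP it gives a feasible input of size $\lambda_1\|v_j\|$, while our $\sigma$ may be large. Like Proposition 1 of \cite{jsw}, our result concerns QPs without input limits.
\end{remark}

\begin{remark}
Feasibility outside $\mathcal C^*$ is useful in practice. The CCS runs in \cite[Table I]{jsw} reach $h_{jk}=-1.35$ with $r=4$, so they leave $\mathcal C^*$, and yet no QP is infeasible. Proposition \ref{main} accounts for this, since it applies whenever all $h_{jk}>-r^2$.

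The same proof decides the remaining states. If $p_j=p_k$, then $b_{jk}=0$ and the constraint for that pair reads $2\|v_{jk}\|^2\ge l_0r^2$, whatever the controls. Dilation takes care of all other pairs, so each QP is feasible exactly when this inequality holds for every coincident pair.
\end{remark}

\begin{remark}
With distinct centers, one agent may have a prescribed control $\bar u_1$, as in \cite{jsw}: take $u_j=\bar u_1+\sigma(p_j-p_1)$. The proof also works in any dimension and for any rows $b_{jk}$ with $b_{jk}\xi_{jk}>0$. By Euler's identity, this includes the gradient of the positive homogeneous quartic used in \cite{wae}.
\end{remark}

\section{Equilibria and Instability}\label{sec:equil}
\noindent
To explain why some policies gridlock, \cite{jsw} studies two agents in perpendicular corridors. Their signed distances from the crossing obey $\dot x_i=v_i$, their desired speeds $v_{0i}>0$ are constant, and the barrier is $h=\|x\|^2-r^2$ with gain $\lambda>0$. We work in the open quadrant $x_1,x_2<0$ and do not discuss the behavior of CCS on the axes.

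\subsection{The closed loops}
\noindent
Each QP now has a single constraint and an explicit solution. The Decentralized Follower (DF, $\kappa=1$) and Decentralized Reciprocal (DR, $\kappa=1/2$) policies of \cite{jsw} give
\begin{equation}\label{dr}
\dot x_i=\min\{v_{0i},\,-\kappa\lambda h/(2x_i)\},
\end{equation}
and CCS, with their choice $\rho_i=\|x\|^2/x_i^2$, gives
\begin{equation}\label{ccs}
\dot x_i=\min\{v_{0i},\,-\lambda hx_i/(2\|x\|^2)\}.
\end{equation}
PCCA has filter states $w_1,w_2$ with time constant $\tau>0$. For $\{i,j\}=\{1,2\}$, put
\[ \mu_i=\lambda h+2x_iv_{0i}+2x_jw_j,\qquad m_i=\frac{\max\{0,-\mu_i\}}{2\|x\|^2}. \]
Host $i$ applies $v_{0i}+m_ix_i$ and predicts $m_ix_j$ for the other agent, so $\tau\dot w_j=-w_j+v_j-m_ix_j$. In terms of $e=w-v_0$,
\begin{equation}\label{pcca}
\dot x_i=v_{0i}+m_ix_i,\quad
\tau\dot e=-e+(m_1-m_2)\begin{bmatrix}x_1\\-x_2\end{bmatrix}.
\end{equation}
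When $e=0$, both $\mu_i$ equal $\mu:=\lambda h+2x^Tv_0$. The plane $e=0$ is therefore invariant, and the dynamics on it is that of the Centralized policy.

\subsection{Stability of the equilibria}
\noindent
The classification below is due to \cite{jsw}, and so is the argument for (i), which we repeat for completeness. For (ii) and (iii), \cite{jsw} computes the linearizations in a frame fixed at the equilibrium; see also \cite{dj} for a centralized merging model. We let the frame turn with the state, which makes the eigenvalues visible in the nonlinear equations.\\

\begin{proposition}\label{equil}
In the quadrant $x_1,x_2<0$ of this two-agent model:
\begin{itemize}
\item[(i)] For DF, DR, and CCS, the equilibria form the arc $h=0$, and each is Lyapunov stable.
\item[(ii)] The Centralized policy has one equilibrium, with eigenvalues $-\lambda$ and $\|v_0\|/r$.
\item[(iii)] PCCA has a curve of equilibria in $\R^4$. Each has the eigenvalues $0$, $-\lambda$, $-1/\tau$, and a positive one.
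\end{itemize}
\end{proposition}
\vspace{2mm}
\noindent
{\bf Proof}: The right-hand sides of (\ref{dr}) and (\ref{ccs}) vanish exactly on the arc. Near it, (\ref{dr}) gives $\dot h=-2\kappa\lambda h$ with $g=x_1^2-x_2^2$ constant, and (\ref{ccs}) gives $\dot h=-\lambda h$ with $g=x_1/x_2$ constant. In both cases $(h,g)$ are coordinates, which proves (i).

In (\ref{pcca}), $\dot x=0$ forces $m_1,m_2>0$. Hence we may take $m_i=-\mu_i/(2\|x\|^2)$, both to find the equilibria and to study their neighborhoods. Write $x=-R(c,s)^T$ with $R=\|x\|$, $c=\cos\theta$, $s=\sin\theta$, and $0<\theta<\pi/2$. Expand $e=\alpha n+\beta q$ in the orthonormal frame
\[ n=-(s,c)^T,\qquad q=(-c,s)^T, \]
for which $\dot n=\dot\theta q$ and $\dot q=-\dot\theta n$. Since $\mu_i=\mu+2x_je_j$, we have $m_1-m_2=\beta/R$, and the filter equation reduces to $\tau\dot e=-\alpha n$. Using also $R^2\dot\theta=x_1\dot x_2-x_2\dot x_1$ and $\dot h+\lambda h=\mu-c^2\mu_1-s^2\mu_2$, we obtain
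\begin{equation}\label{polar}
\begin{aligned}
\dot\beta&=-\alpha\dot\theta, &\quad
\dot\theta&=\frac{sc}{R}\,\big(\phi(\theta)-\beta\big),\\
\dot\alpha&=-\alpha/\tau+\beta\dot\theta, &
\dot h&=-\lambda h-2Rsc\,\alpha,
\end{aligned}
\end{equation}
where $\phi(\theta)=v_{01}/c-v_{02}/s$ has the positive derivative $\phi'=v_{01}s/c^2+v_{02}c/s^2$.

The equilibria are given by $\alpha=h=0$, $\beta=\phi(\theta)$. At such a point both factors of $\dot\beta$ vanish, so the Jacobian in the order $(\beta,\theta,\alpha,h)$ is lower triangular with diagonal
\[ 0,\qquad sc\,\phi'(\theta)/r>0,\qquad -1/\tau,\qquad -\lambda . \]
This proves (iii). For (ii), set $\alpha=\beta=0$. The only zero of $\phi$ is at $(c,s)^T=v_0/\|v_0\|$, where $sc\,\phi'=\|v_0\|$.
\hspace*{\fill}$\bigtriangledown$\\

\begin{remark}
In cases (ii) and (iii), the initial states that converge to one of these equilibria form a null set in $\R^2$ and $\R^4$, respectively. This follows by a standard argument (see, e.g., \cite{pp}) from the center-stable manifold theorem \cite[Theorem III.7]{shub}. That theorem says that if a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then all points whose forward orbits stay in a suitable neighborhood lie in a $C^1$ disk of positive codimension.

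Apply it to the time-one map at each equilibrium, and cover the equilibria by countably many of the neighborhoods. A trajectory converging to an equilibrium lies in one of the corresponding disks at some integer time. The vector field is locally Lipschitz for $x\ne0$, so its backward flow maps these disks to null sets. For PCCA, the conclusion concerns the full state $(x,w)$, and not a fixed initialization of $w$.
\end{remark}

\section{Conclusions}
\noindent
With unbounded inputs and distinct centers, the Centralized, CCS, and PCCA programs are feasible because dilation increases the left-hand sides of all their constraints simultaneously. The velocities, gains, and correction terms affect only how strong the dilation must be. In the two-agent intersection model, the instability of the Centralized and PCCA equilibria comes down to the sign of one derivative, $\phi'>0$.

\end{document}
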